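# ISOTONIC INVERSE DECONVOLUTION AT A SQUARE ROOT EDGE

Claude

*Autonomous unpublished manuscript*

The isotonic inverse estimator of a distribution function is studied for deconvolution on the half line, when the noise density starts like $c\sqrt x$ and is otherwise smooth on the bounded interval used to define the estimator. The function whose convex minorant is taken then has infinite variance and a pole at every observation. Nevertheless, at a point near which the unknown distribution has a continuous positive density, the estimator converges at rate $n^{1/4}$, with no logarithmic factor. Its limit law is that of a point drawn from critical Gaussian multiplicative chaos with a Gaussian weight. For a class of kernels including the gamma and Weibull densities with shape $3/2$, the rate cannot be improved.

**1. Introduction.** Suppose that an event is recorded only after a random delay with known distribution. We observe a sample $Z_1,\dots,Z_n$ from the density
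$$g(z)=\int k(z-x)\,dF(x),$$
where the known density $k$ and the unknown distribution function $F$ both live on $[0,\infty)$. Van Es, Jongbloed and van Zuijlen (1998) proposed an estimator of $F$ that needs no bandwidth. They solve $p*k(x)=x$, estimate the primitive of $F$ by $H_n(x)=n^{-1}\sum_i p(x-Z_i)$, and take the right derivative $\tilde F_n^M$ of the convex minorant of $H_n$ on an interval of length $M$. If $k$ jumps at zero and is smooth elsewhere, then $p$ is locally bounded, and they obtain Chernoff's distribution at rate $n^{1/3}$.

The definition makes sense whenever $p$ is integrable, whereas a central limit theorem for $H_n$ at the usual rate needs $p$ to be square integrable. We ask what the estimator does at the point where square integrability fails. This happens for $k(x)\sim c\sqrt x$, for instance when the delay is chi-square with three degrees of freedom. Then $p(x)$ is of order $x^{-1/2}$ near zero. The function $H_n$ is unbounded just to the right of each observation, so it is not even uniformly consistent.

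We assume that $M<\infty$, that $\sqrt x\,k(x)$ is smooth on $[0,M]$ in the sense of Condition 1 below, and that $F$ has a continuous positive derivative $f$ near $x_0\in(0,M)$. We prove that
$$n^{1/4}\left(\frac{\pi^2c^2}{2f(x_0)^2g(x_0)}\right)^{1/4}\big(\tilde F_n^M(x_0)-F(x_0)\big)\to_{\mathscr D}V .$$
Here $V$ is drawn from the random probability measure proportional to $e^{-s^2/2}\mu(ds)$, and $\mu$ is critical Gaussian multiplicative chaos on the line. The law of $V$ involves neither $k$ nor $F$. It is symmetric, has variance 2 and is not normal.

The published distribution theory for $\tilde F_n^M$ that we know of concerns locally bounded $p$. Anevski (2026) treats dependent data with a decreasing kernel. For related shape constrained procedures, see Jongbloed and van der Meulen (2009) on concave $F$ and Groeneboom and Jongbloed (1995) on Wicksell's problem. Rates for smoothing estimators are given by Fan (1991) and by Dattner, Goldenshluger and Juditsky (2011). The general scheme of Anevski and Hössjer (2006) for convex minorants starts from a functional limit theorem for the local process. In our problem the local process is a logarithmically correlated shot noise, whose limit exists only as a generalized function.

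For Gaussian fields, the link between extremes and critical chaos is established in Madaule (2015), Madaule, Rhodes and Vargas (2016) and Biskup and Louidor (2020). We use a theorem of Bertacco and Hairer (2025) from this line of work. To reach it we replace the large scales of $H_n$ by a Gaussian field, and we prove a maximum principle which shows that $H_n$ is regular just to the left of the points where it touches its minorant.

Section 2 treats the integral equation and Section 3 the limit distribution. Section 4 contains the limit theorem and a lower bound, and Section 5 some comments. The Gaussian comparison is carried out in the Appendix.

**2. The estimator and the integral equation.** Throughout, $0<M<\infty$ is fixed and $F(0-)=0$. Functions given on $[0,M]$ are extended by zero to the negative half line. Put $\mathbf 1=1_{[0,\infty)}$ and $a(x)=x^{-1/2}1_{(0,\infty)}(x)$.

CONDITION 1. The density $k$ vanishes on $(-\infty,0]$. The function $\bar k(x)=\sqrt x\,k(x)$ is twice continuously differentiable on $[0,M]$, with $\bar k(0)=0$, $\bar k'(0)=c>0$ and $\bar k''$ of bounded variation.

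Gamma and Weibull densities with shape $3/2$ satisfy this condition for every $M$. The semicircle density on $[0,1]$ satisfies it for $M<1$.

LEMMA 1. *Under Condition 1, the equation $p*k=\mathbf 1*\mathbf 1$ on $[0,M]$ has the solution*
$$p=\kappa a+r,\qquad \kappa=\frac2{\pi c},\qquad r=\kappa\,a*q,$$
*where $q$ has bounded variation. The function $r$ is absolutely continuous and $r(0)=0$.*

PROOF. We have $a*k(x)=\int_0^1\{u(1-u)\}^{-1/2}\bar k(xu)\,du$. Hence $\kappa\,a*k=\mathbf 1*\mathbf 1+\mathbf 1*\mathbf 1*l$, where $l=\kappa(a*k)''$ has bounded variation. As in Lemma 1 of van Es, Jongbloed and van Zuijlen (1998), let $q$ be the bounded solution of $q+l+l*q=0$, given by its Neumann series. Then $p*k=\mathbf 1*\mathbf 1$. The function $q=-l-l*q$ has bounded variation, and $r=\kappa\,\mathbf 1*a*dq$. □

Any other integrable solution $\tilde p$ satisfies $\mathbf 1*\mathbf 1*\tilde p=p*k*\tilde p=\mathbf 1*\mathbf 1*p$, so it equals $p$ almost everywhere.

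Let $G$ be the distribution function of $Z_1$ and $G_n$ the empirical distribution function. For $x\le M$ put
$$H_n(x)=\int_{[0,x)}p(x-z)\,dG_n(z),\qquad H(x)=EH_n(x)=\int_0^xF(y)\,dy .$$
The function $H_n$ is finite, left continuous and lower semicontinuous. The estimator $\tilde F_n^M$ is the right derivative of its convex minorant on $[0,M]$. If $x^*$ minimizes $H_n(x)-\tau x$ on $[0,M]$, then $\tau$ is a subgradient of the minorant at $x^*$. This gives the usual switch relation
$$x^*>x_0\ \Rightarrow\ \tilde F_n^M(x_0)\le\tau,\qquad x^*\le x_0\ \Rightarrow\ \tilde F_n^M(x_0)\ge\tau. \tag{1}$$

**3. The limit distribution.** Let $\rho$ be the convolution square of a smooth, even, nonnegative function with support in $(-\frac12,\frac12)$, normalized by $\rho(0)=1$. Then $0\le\rho\le1$. Put
$$\Phi(s)=\int_0^1\frac{1-\rho(us)}u\,du .$$
Let $B_T^*(s)$, $T\ge0$, $s\in\mathbb R$, be centered Gaussian with
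$$EB_T^*(s)B^*_{T'}(s')=\int_1^{e^{T\wedge T'}}\frac{\rho(u(s-s'))}u\,du .$$
Let $B_0$ be an independent centered Gaussian process with $B_0(0)=0$ and $\frac12E(B_0(s)-B_0(s'))^2=\Phi(s-s')$. Then $B_T=B_0+B_T^*$ has smooth paths, and
$$\tfrac12E(B_T(s)-B_T(s'))^2=\Phi(e^T(s-s')). \tag{2}$$

Duplantier, Rhodes, Sheffield and Vargas (2014a, b) prove that $\sqrt T\exp(\sqrt2B_T^*(s)-T)\,ds$ converges vaguely in probability to a locally finite measure $\mu^*$ with full support and no atoms. We set $\mu=e^{\sqrt2B_0}\mu^*$ and
$$\nu(ds)=\frac{e^{-s^2/2}\mu(ds)}{\int e^{-t^2/2}\mu(dt)},\qquad P(V\in A)=E\nu(A). \tag{3}$$

The next lemma shows that this definition makes sense. The minimizer of a logarithmically correlated field plus a parabola was studied with the replica method by Fyodorov, Le Doussal and Rosso (2010), and the prediction of its moments is due to them; see also Fyodorov and Le Doussal (2016).

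LEMMA 2. *The denominator in (3) is almost surely finite. The law of $V$ is continuous and symmetric, $EV^{2j}\le2^j(2j-1)!!$ for all $j\ge1$, $EV^2=2$ and $EV^4=11$.*

PROOF. Let $\nu_T$ be the probability measure with density proportional to $\exp(\sqrt2B_T(s)-s^2/2)$. Let $\langle\cdot\rangle$ denote the average over independent draws $s_1,s_2,\dots$ from $\nu_T$. For fixed $T$ the variance of $B_T(s)$ grows logarithmically in $|s|$. So the normalizing constant has moments of all positive and negative orders, which justifies the integrations by parts below.

For a polynomial $Q(s_1,\dots,s_d)$, integration by parts in $s_1$ gives
$$\langle s_1Q\rangle=\langle\partial_1Q\rangle+\sqrt2\,\langle B_T'(s_1)Q\rangle .$$
Write $w_j=1-\rho(e^T(s_1-s_j))$. By (2), the covariance of $B_T'(s_1)$ and $B_T(s_j)$ is $-w_j/(s_1-s_j)$ plus a function of $s_1$ alone. Gaussian integration by parts, followed by symmetrization in $s_1$ and $s_j$, yields
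$$E\langle s_1Q\rangle=E\Big\langle\partial_1Q-\sum_{j=2}^dw_jD_jQ+d\,w_{d+1}D_{d+1}Q\Big\rangle. \tag{4}$$
Here $D_jQ=(Q-Q^{(j)})/(s_1-s_j)$, and $Q^{(j)}$ is $Q$ with $s_1$ and $s_j$ interchanged.

Take $d=1$ and $Q=s_1^{2j-1}$. Hölder's inequality gives $E\langle s_1^{2j}\rangle\le2(2j-1)E\langle s_1^{2j-2}\rangle$. In particular $E\nu_T\{|s|>K\}\le2/K^2$. Letting $T\to\infty$, we find for $K'>K$
$$E\,\frac{\int_{K<|s|\le K'}e^{-s^2/2}\mu(ds)}{\int_{|s|\le K'}e^{-s^2/2}\mu(ds)}\le\frac2{K^2}.$$
Letting $K'\to\infty$ and then $K\to\infty$ shows that the denominator in (3) is finite. It follows that $\nu_T\to\nu$ weakly in probability, with convergence of expected polynomial averages. This proves the moment bound.

Since $\nu$ has no atoms, the law of $V$ is continuous, and (4) holds for $\nu$ with all $w_j=1$. The choices $Q=s_1$, $Q=s_2$ and $Q=s_1^3$ give $EV^2=2$, $E\langle s_1s_2\rangle=1$ and $EV^4=5EV^2+1=11$. Symmetry is inherited from $B_T$. □

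We also need the following result, in which $m_T=\sqrt2\,T-\frac3{2\sqrt2}\log T$. It is a special case of Theorem C in Bertacco and Hairer (2025). The case $W=0$ is Theorem 2.2 in Madaule, Rhodes and Vargas (2016).

THEOREM A. *Let $W$ be a stationary process with continuous paths, independent of $B^*$. Suppose that its restrictions to sets at distance more than 1 are independent, and that $\sup_{[0,1]}|W|$ has all exponential moments. For $b>\sqrt2$, the measures*
$$e^{T-bm_T}\exp\{b(B_T^*(s)+W(e^Ts))\}\,ds$$
*converge in distribution in the vague topology as $T\to\infty$. The limit $\eta$ satisfies, for a constant $c_{b,W}\in(0,\infty)$ and all measurable $\psi\ge0$,*
$$E\big(e^{-\int\psi\,d\eta}\mid\mu^*\big)=\exp\Big(-c_{b,W}\int\psi^{\sqrt2/b}\,d\mu^*\Big).$$

**4. Asymptotic results.** Our main result is the following theorem.

THEOREM 1. *Let $k$ satisfy Condition 1, let $x_0\in(0,M)$, and let $F$ have a continuous strictly positive derivative $f$ in a neighborhood of $x_0$. Then, with $V$ as in (3),*
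$$n^{1/4}\left(\frac{\pi^2c^2}{2f(x_0)^2g(x_0)}\right)^{1/4}\big(\tilde F_n^M(x_0)-F(x_0)\big)\to_{\mathscr D}V .$$

The proof rests on four lemmas, in which the assumptions of the theorem are in force. Constants $C$ do not depend on $n$, and $n$ is taken large.

The density $g$ is bounded on $[0,M]$, and $g(x_0)>0$. It is Lipschitz near $x_0$, because $|k'(x)|\le Cx^{-1/2}$ on $(0,M]$ and $\int a(x-y)\,dF(y)$ is bounded near $x_0$. Let $\Omega_n$ be the event that
$$|(G_n-G)(I)|\le C\log n\,\big(\sqrt{|I|/n}+1/n\big)\quad\text{for all intervals }I\subset(-\infty,M]. \tag{5}$$
Bernstein's inequality, applied to intervals with endpoints on a grid of mesh $M/n$, shows that $P(\Omega_n)\to1$.

LEMMA 3. *On $\Omega_n$ we have $\inf_{[0,M]}\sqrt n(H_n-H)\ge-C\log^2n$. Moreover, $\sqrt n(H_n-H)(x_0)=O_p(\log^2n)$.*

PROOF. Since $r$ has bounded variation, it contributes $O(\log n)$ to $\sqrt n(H_n-H)$ on $\Omega_n$. Next,
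$$a(y)\wedge\sqrt n=\tfrac12\int_{1/n}^\infty1_{(0,v]}(y)\,v^{-3/2}\,dv .$$
By (5), this part of $a$ contributes $O(\log^2n)$, uniformly in $x$. The remaining part of $a$ is nonnegative and has integral $n^{-1/2}$. Its contribution is therefore at least $-C$ everywhere, and is $O_p(1)$ at $x_0$. □

The next lemma is the maximum principle. At a typical point the observations may cluster on the scale $1/n$. They cannot do so just to the left of a minimizer.

LEMMA 4. *There is a $c_0>0$ such that, on $\Omega_n$, for every $\tau\in[0,1]$ and every minimizer $x^*$ of $H_n(x)-\tau x$ on $[0,M]$,*
$$H_n(x^*-u)\le H_n(x^*)+C\sqrt n\,u+C/n,\qquad0\le u\le c_0/n .$$

PROOF. Write $H_n=A_n+\bar A_n$, where $A_n=\kappa\,a*dG_n$ and $\bar A_n=\mathbf 1*A_n*dq$. By (5), $G_n[y-v,y)\le C(v\wedge1+n^{-1}\log^2n)$ for $y\le M$. Hence
$$\int_{y-u}^yA_n(x)\,dx\le\kappa u\int_u^\infty G_n[y-v,y)\,v^{-3/2}\,dv\le C\big(u+\sqrt u\,n^{-1}\log^2n\big). \tag{6}$$
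Up to a constant, the same bound holds for $|\bar A_n(y)-\bar A_n(y-u)|$. Also $|\bar A_n|\le\sup|r|$. Minimality gives $H_n(x^*)-H_n(x^*-u)\le u\wedge M$ for all $u\ge0$, because $H_n$ vanishes on $(-\infty,0]$. Therefore
$$A_n(x^*)-A_n(x^*-u)\le C(u\wedge1),\qquad u\ge n^{-3/2}. \tag{7}$$

Consider the probability density
$$\pi_v(u)=\frac{\sqrt v}{\pi u\sqrt{u-v}},\qquad u>v .$$
It is the classical density of the position at which a stable subordinator of index $1/2$ first exceeds $v$. From $\int_v^yu^{-1}\{(u-v)(y-u)\}^{-1/2}du=\pi/\sqrt{vy}$ we get $a*\pi_v=a1_{(v,\infty)}$. Moreover, $\int(u\wedge1)\pi_v(u)\,du\le C\sqrt v$. Integrating (7) against $\pi_v$ thus gives
$$\int_{[x^*-v,x^*)}(x^*-z)^{-1/2}\,dG_n(z)\le C\sqrt v,\qquad v\ge n^{-3/2}.$$
So $G_n[x^*-v,x^*)\le Cv$ for these $v$. For small $c_0$, it follows that $[x^*-2c_0/n,x^*)$ contains no observation. For $u\le c_0/n$ we then have
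$$A_n(x^*-u)-A_n(x^*)\le Cu\int_{z<x^*-2c_0/n}(x^*-z)^{-3/2}\,dG_n(z)\le C\sqrt n\,u .$$
The corresponding increment of $\bar A_n$ is $O(1/n)$ by (6). □

We now pass to a stationary process. Let $\chi$ be a smooth nonincreasing function on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. A particular choice is made in the Appendix. For a unit rate Poisson process $\Pi$ on $\mathbb R$ and $R>0$, put
$$h_R(y)=a(y)\chi(y/R),\qquad S_R(y)=\sum_{\xi\in\Pi}h_R(y-\xi)-\int h_R ,$$
where $h_R=0$ on $(-\infty,0]$. Fix $\lambda_0\in(0,G(x_0)/3)$ so small that $\{z:|G(z)-G(x_0)|\le3\lambda_0\}$ lies in a neighborhood of $x_0$ on which $g$ is Lipschitz and bounded away from zero. Fix $\alpha\in\mathbb R$ and define
$$\sigma=\kappa\sqrt{g(x_0)},\qquad\delta=\Big(\frac{\sigma}{\sqrt2f(x_0)}\Big)^{1/2}n^{-1/4},\qquad N=ng(x_0)\delta,\qquad\Lambda=\lambda_0n,$$
$$U_n(s)=-S_\Lambda\big(nG(x_0)+N(s+\alpha)\big),\qquad\varphi(s)=-\frac{s^2}{2\sqrt2}.$$
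Let $\tau_n=F(x_0)+\alpha f(x_0)\delta$, and let $x_n^*$ be the smallest minimizer of $H_n(x)-\tau_nx$ on $[0,M]$.

LEMMA 5. *The sample and $\Pi$ can be coupled so that, for some random variables $s_n=(x_n^*-x_0)/\delta-\alpha+o_p(1)$, some $v_0>0$ and every $K>|\alpha|$,*
$$(U_n+\varphi)(s_n-v/N)\ge\sup_{|s|\le K}(U_n+\varphi)(s)-Cv-o_p(1)(1+s_n^2), \tag{8}$$
*uniformly in $0\le v\le v_0$.*

PROOF. Let $\xi_1<\xi_2<\cdots$ be the positive points of $\Pi$ and let $\Gamma=\xi_{n+1}=n+O_p(\sqrt n)$. Take $G^{-1}(\xi_i/\Gamma)$, $i\le n$, as the ordered sample.

By convexity, $H(x)-H(x_0)-F(x_0)(x-x_0)\ge(x-x_0)^2/C$ on $[0,M]$. Lemma 3 then gives $x_n^*-x_0=O_p(\delta\log n)$. We may therefore work on $|x-x_0|\le\delta\log^2n$, and all error terms below are uniform on this interval. Put
$$s(x)=\frac{\Gamma G(x)-nG(x_0)}N-\alpha=\frac{x-x_0}\delta-\alpha+o_p(1),\qquad s_n=s(x_n^*).$$

For $(x,\lambda)$ near $(x_0,\lambda_0)$, consider
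$$\Delta_{x,\lambda}(z)=p(x-z)-\kappa\sqrt{g(x)}\,h_\lambda(G(x)-G(z)),\qquad 0\le z\le M .$$
Since $g$ is Lipschitz near $x_0$, the poles cancel. Indeed, for $z<x$ the function $\Delta_{x,\lambda}(z)-r(x-z)$ is $O((x-z)^{1/2})$ and its derivative is $O((x-z)^{-1/2})$, uniformly in $(x,\lambda)$. For fixed $z\ne x_0$, this derivative is continuous in $(x,\lambda)$ at $(x_0,\lambda_0)$. Uniform integrability, together with continuity of translation for $r'$, shows that $\Delta'_{x,\lambda}\to\Delta'_{x_0,\lambda_0}$ in $L^1[0,M]$ as $(x,\lambda)\to(x_0,\lambda_0)$.

Now choose $\lambda=\Lambda/\Gamma$. Since $\sqrt n\|G_n-G\|_\infty=O_p(1)$, integration by parts gives
$$\sqrt n\int\Delta_{x,\lambda}\,d(G_n-G)=\sqrt n\int\Delta_{x_0,\lambda_0}\,d(G_n-G)+o_p(1).$$
Since $h_\lambda(y/\Gamma)=\sqrt\Gamma\,h_\Lambda(y)$, we also have
$$\sqrt n\int h_\lambda(G(x)-G(z))\,d(G_n-G)(z)=\sqrt{\Gamma/n}\,S_\Lambda(\Gamma G(x))+\frac{\Gamma-n}{\sqrt n}\int h_\lambda .$$
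Write $D_n=-\sigma^{-1}\sqrt n(H_n-H)$. The last two displays imply
$$U_n(s(x))=\big(1+O_p(n^{-1/5})\big)D_n(x)+c_n+o_p(1), \tag{9}$$
where $c_n=O_p(1)$ does not depend on $x$. A Taylor expansion of $H$ gives, for a constant $c_n'$,
$$-\sigma^{-1}\sqrt n\,(H_n(x)-\tau_nx)=D_n(x)+\varphi(s(x))+c_n'+o_p(1)(1+s(x)^2). \tag{10}$$

By Lemma 3, $D_n\le C\log^2n$ on $\Omega_n$. So the factor $1+O_p(n^{-1/5})$ in (9) may be dropped on the set $\{D_n\ge-\log^3n\}$. With probability tending to one, points outside this set do not affect the supremum in (8), since $U_n(s(x_0))=O_p(\log^2n)$ and $s(x_0)\to-\alpha$. With probability tending to one the set also contains $[x_n^*-c_0/n,x_n^*]$. This follows from $D_n(x_n^*)\ge D_n(x_0)-C$ and Lemma 4.

By Lemma 4 again, the left side of (10) at $x_n^*-u$ is within $Cnu+o(1)$ of its maximum, for $0\le u\le c_0/n$. Finally, $s(x_n^*-u)=s_n-v/N$ with $v=ng(x_0)u(1+o_p(1))$. Combining (9) and (10) gives (8), with $v_0=c_0g(x_0)/2$. □

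For a compact interval $J$ of positive length and $b\ge2$, define the smoothed maximum
$$L_b(X,J)=\frac1b\log\Big(N\int_Je^{bX(s)}\,ds\Big).$$
With $m=\sup_JX$ we have $bL_b\le(b-2)m+2L_2$. For $b=4$ this says $L_2-m\le2(L_2-L_4)$. Hence
$$L_b(X,J)\le\sup_JX+\frac4b\big(L_2(X,J)-L_4(X,J)\big),\qquad b\ge2. \tag{11}$$
The following lemma is proved in the Appendix.

LEMMA 6. *Let $\psi$ be a continuous function, let $\mu_\psi=e^{\sqrt2\psi}\mu$, and let $J,J'$ be compact intervals of positive length with disjoint interiors.*

(i) *$L_2(U_n+\psi,J)-L_4(U_n+\psi,J)=O_p(1)$.*

(ii) *For $b\ge2$,*
$$L_b(U_n+\psi,J)-L_b(U_n+\psi,J')\to_{\mathscr D}\frac1{\sqrt2}\log\frac{\mu_\psi(J)}{\mu_\psi(J')}+\frac1b\log\frac{\Sigma_b}{\Sigma_b'},$$
*where $\Sigma_b,\Sigma_b',\mu$ are independent, and $\Sigma_b,\Sigma_b'$ have Laplace transform $\exp(-t^{\sqrt2/b})$.*

(iii) *$E|L_2(U_n,[1,2])-L_2(U_n,[0,1])|\le C$.*

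PROOF OF THEOREM 1. We first show that $s_n=O_p(1)$. Put $\ell_j=L_2(U_n,[j,j+1])$ for $j\in\mathbb Z$. By (8), with probability tending to one,
$$U_n\ge\sup_{[0,1]}U_n+s_n^2/4-C\quad\text{on }[s_n-v_0/N,s_n].$$
At least half of this interval lies in one interval $[j,j+1]$ with $|j-s_n|\le2$. For this $j$, (11) and Lemma 6(i) give
$$\ell_j-\ell_0\ge s_n^2/4-O_p(1).$$
On the other hand, simultaneously for all $j$,
$$|\ell_j-\ell_0|\le(1+|j|)^{3/2}\sum_{i\in\mathbb Z}\frac{|\ell_{i+1}-\ell_i|}{(1+|i|)^{3/2}} .$$
The sum has bounded expectation, by stationarity and Lemma 6(iii). Thus $s_n^2\le O_p(1)(3+|s_n|)^{3/2}$, and $s_n=O_p(1)$.

Next we identify the limit of $s_n$. Fix $t\in\mathbb R$, $\varepsilon>0$ and a large $K$. Put
$$J=[t-\varepsilon,K],\qquad J'=[-K,t-\varepsilon],\qquad X=U_n+\varphi,\qquad m=\sup_{[-K,K]}X .$$
On the event $t\le s_n\le K$, inequality (8) gives
$$L_b(X,J)\ge m+\frac1b\log\int_0^{v_0}e^{-Cbv}\,dv-o_p(1)\ge m-\frac{C\log b}b-o_p(1),$$
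with $C$ independent of $b$. By (11) and Lemma 6(i), $L_b(X,J')\le m+\omega_n/b$, where $\omega_n=O_p(1)$ does not depend on $b$. Consequently, for each $\varepsilon'>0$,
$$\limsup_{n\to\infty}P(t\le s_n\le K)\le\limsup_{b\to\infty}\limsup_{n\to\infty}P\big(L_b(X,J)-L_b(X,J')\ge-\varepsilon'\big).$$

As $b\to\infty$, the variable $\Sigma_b^{-\sqrt2/b}$ converges in distribution to a standard exponential variable. Also, $\mu_\varphi$ is proportional to $\nu$. Let $\mathcal E,\mathcal E'$ be standard exponential variables, independent of each other and of $\nu$. By Lemma 6(ii), as $\varepsilon'\downarrow0$ the right side tends to
$$P\Big(\frac{\nu(J)}{\mathcal E}\ge\frac{\nu(J')}{\mathcal E'}\Big)=E\,\frac{\nu(J)}{\nu[-K,K]} .$$
Letting $K\to\infty$ and $\varepsilon\downarrow0$, we obtain $\limsup P(s_n\ge t)\le P(V\ge t)$. The same argument, with $J=[-K,t]$, $J'=[t,K]$ and the event $-K+1\le s_n\le t$, gives $\limsup P(s_n\le t)\le P(V\le t)$. Hence $s_n\to_{\mathscr D}V$.

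By Lemma 2 it follows that $P(x_n^*>x_0)\to P(V>-\alpha)=P(V\le\alpha)$. Since $\alpha$ is arbitrary and the law of $V$ is continuous, (1) yields
$$\frac{\tilde F_n^M(x_0)-F(x_0)}{f(x_0)\delta}\to_{\mathscr D}V .$$
It remains to note that $(f(x_0)\delta)^4=2f(x_0)^2g(x_0)/(\pi^2c^2n)$. □

A standard two point argument shows that the rate is optimal. The additional assumptions hold for gamma and Weibull kernels with shape $3/2$.

THEOREM 2. *In the situation of Theorem 1, let $k$ be positive and twice continuously differentiable on $(0,\infty)$. Suppose that, for some $0<\varepsilon<M-x_0$,*
$$\int_M^\infty\sup_{|y-x_0|\le\varepsilon}k''(z-y)^2\,\frac{dz}{g(z)}<\infty .$$
*Then there are distribution functions $F_n$, equal to $F$ outside $x_0+[-n^{-1/4},n^{-1/4}]$ and with densities between $f/2$ and $2f$ on this interval, and a constant $c_1>0$, such that for all estimators $T_n$,*
$$\liminf_{n\to\infty}\max_{\bar F\in\{F,F_n\}}P_{\bar F}\big(|T_n-\bar F(x_0)|\ge c_1n^{-1/4}\big)>0 .$$

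PROOF. Let $\beta$ be smooth with support in $[-1,1]$, $\beta'(0)\ne0$ and $|\beta''|\le f(x_0)/4$. Put $t=n^{-1/4}$, $F_n(x)=F(x)+t\beta'((x-x_0)/t)$ and $g_n=k*dF_n$.

The difference $g_n-g$ vanishes to the left of $x_0-t$ and is $O(t^{3/2})$ on $[x_0-t,x_0+2t]$. Further to the right it equals $t^2\int k''(z-y)\beta((y-x_0)/t)\,dy$. Now $|k''(x)|\le Cx^{-3/2}$ on $(0,M]$, and $g$ is bounded away from zero on $[x_0-t,M]$. Therefore
$$\int\frac{(g_n-g)^2}g\le C\Big(t^4+t^6\int_t^\infty x^{-3}\,dx+t^6\Big)=O(1/n).$$
So the total variation distance between the laws of the two samples stays bounded away from one. Since $|F_n(x_0)-F(x_0)|=|\beta'(0)|n^{-1/4}$, the result follows with $c_1=|\beta'(0)|/2$. □

**5. Discussion.** A uniform bound on the lower envelope of $H_n-H$, such as Lemma 3, gives the rate only up to a logarithmic factor. The factor disappears because the slope of a convex minorant is insensitive to a common shift in level. Only differences between the minima over neighboring intervals of length $n^{-1/4}$ matter. The same invariance explains why the limit is universal. On the scale $1/n$ the process $H_n$ remains non-Gaussian, but this affects only the constant $c_{b,W}$ in Theorem A, which cancels in Lemma 6(ii).

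Lemma 2 implies $Ee^{tV}\le e^{t^2}$, so $P(|V|>x)\le2e^{-x^2/4}$. Given consistent estimates of $f(x_0)$ and $g(x_0)$, Theorem 1 therefore yields asymptotically conservative confidence intervals without simulating the chaos.

Theorem 2 concerns the rate only, and we make no claim about the best constant. Nor have we treated $M=\infty$, or the speed of convergence in Theorem 1.

## APPENDIX

We prove Lemma 6. The plan is to keep the scales of the shot noise below $R$, replace those above $R$ by an independent Gaussian process, and apply Theorem A. Comparing smoothed maxima by a third order expansion is an idea from Chatterjee (2005); see also Chernozhukov, Chetverikov and Kato (2013). Here it has to be combined with a decoupling, since the same Poisson points drive the small and the large scales.

Let $\Psi$ have three bounded derivatives. Fix $b_1,b_2\ge2$, compact intervals $J_1,J_2$ of positive length and a continuous function $\psi$. Put
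$$\Theta(X)=\Psi\big(L_{b_1}(X+\psi,J_1)-L_{b_2}(X+\psi,J_2)\big).$$
This functional is unchanged when a constant is added to $X$. For $2\le R\le\Lambda$, let $\zeta=h_\Lambda-h_R$ and define the continuous function
$$Q(y)=\int\big\{\zeta(z)\zeta(z+y)+\zeta(z)h_R(z+y)+h_R(z)\zeta(z+y)\big\}\,dz .$$

LEMMA 7. *Let $Y$ be a continuous centered Gaussian process independent of $\Pi$, and put*
$$\epsilon=\sup_{s,s'\in J_1\cup J_2}\Big|\tfrac12E(Y(s)-Y(s'))^2-Q(0)+Q(N(s-s'))\Big| .$$
*Then*
$$\big|E\Theta(-S_\Lambda(N\cdot))-E\Theta(Y-S_R(N\cdot))\big|\le C\big(R^{-1/2}\log R+\epsilon\big),$$
*where $C$ depends only on $b_1,b_2,\chi$ and the bounds on the derivatives of $\Psi$.*

PROOF. We have $0\le\zeta(y)\le Cy^{-1/2}(1\wedge y/R)$ for $y>0$. Hence
$$\|\zeta\|_\infty+\int\zeta^3\le CR^{-1/2},\qquad\int h_R\le2\sqrt R,\qquad\int h_R\wedge h_R^2\le C\log R. \tag{12}$$

Write $u_z(s)=h_R(Ns-z)$ and $\zeta_z(s)=\zeta(Ns-z)$. Keep each point of $\Pi$ independently with probability $\theta$ to obtain $\Pi_\theta$, and put
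$$X_\theta=\sqrt{1-\theta}\,Y-\sum_{z\in\Pi}u_z-\sum_{z\in\Pi_\theta}\zeta_z .$$
Up to constants, $X_1$ and $X_0$ are the two processes to be compared. Only points in a bounded interval matter. By Jensen's inequality, $|\Theta(X_\theta)|$ grows at most linearly in their number and in $\sup_{J_1\cup J_2}|Y|$. The processes $\Pi_\theta$ and $\Pi\setminus\Pi_\theta$ are independent, with rates $\theta$ and $1-\theta$. Differentiating the Poisson series and using Gaussian integration by parts, we get for $0<\theta<1$
$$\frac d{d\theta}E\Theta(X_\theta)=E\int\big\{\Theta(X_\theta-u_z-\zeta_z)-\Theta(X_\theta-u_z)\big\}\,dz-\frac12E\iint\operatorname{Cov}(Y(s),Y(s'))\,\Theta''_{X_\theta}(ds,ds'). \tag{13}$$
Here the second derivative $\Theta''_X$ is a signed measure with total variation at most $C$. Its marginals vanish, because $\Theta$ is invariant under the addition of constants.

Fix $X$ and $z$, and write $u=u_z$. Let $\langle\cdot\rangle_i$ be the average under the probability density on $J_i$ proportional to $e^{b_i(X+\psi)}$, and let $\langle\cdot\rangle=\langle\cdot\rangle_1+\langle\cdot\rangle_2$. Put $w_i=1-e^{-b_iu}$. Replacing $X$ by $X-u$ changes $L_{b_i}$ by
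$$b_i^{-1}\log(1-\langle w_i\rangle_i)\in[-\langle u\rangle_i,0].$$
It changes the average $\langle v\rangle_i$ of any function $v$ into
$$\frac{\langle v\rangle_i-\langle w_iv\rangle_i}{1-\langle w_i\rangle_i}. \tag{14}$$
In particular, the two probability measures move by at most $C\langle u\rangle$ in total variation.

The derivatives of $\Theta$ are sums of products of such averages, multiplied by derivatives of $\Psi$. By Hölder's inequality, the third derivative in direction $\zeta_z$ is at most $C\langle\zeta_z^3\rangle$ in absolute value. Subtracting $t\zeta_z$, $0\le t\le1$, changes the densities by a bounded factor. Taylor's formula at $X-u$ therefore gives
$$\Theta(X-u-\zeta_z)-\Theta(X-u)=-\Theta'_{X-u}(\zeta_z)+\tfrac12\Theta''_X(\zeta_z,\zeta_z)+O\big(\langle\zeta_z^3\rangle+\|\zeta\|_\infty^2\langle u\rangle\big). \tag{15}$$

We claim that, with $\omega=\langle u\wedge u^2\rangle$,
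$$\Theta'_{X-u}(\zeta_z)=\Theta'_X(\zeta_z)-\Theta_X''(u,\zeta_z)+O(\|\zeta\|_\infty\,\omega). \tag{16}$$
Note that $\Theta'_X(v)=\Psi'(L_{b_1}-L_{b_2})(\langle v\rangle_1-\langle v\rangle_2)$, and that
$$\langle w_i\rangle_i^2\le C\omega,\qquad\langle|b_iu-w_i|\rangle_i\le C\omega .$$
Suppose first that both $\langle w_i\rangle_i$ are at most $1/2$. Expand (14) and the factor $\Psi'$ to first order in $w_i$, and then replace $w_i$ by $b_iu$. Each step costs $O(\|\zeta\|_\infty\omega)$, and the resulting linear term is $-\Theta''_X(u,\zeta_z)$. In the remaining case $\omega\ge1/C$. Each of the three derivative terms in (16) is then at most $C\|\zeta\|_\infty(1+\langle u\rangle)\le C\|\zeta\|_\infty\omega$ in absolute value. This proves (16).

Insert (16) into (15) and integrate over $z$. By Fubini's theorem and (12), the errors add up to $O(R^{-1/2}\log R)$. The term $\Theta'_X(\zeta_z)$ integrates to zero, since $\int\zeta_z\,dz$ is a constant function. The second order terms integrate to $\frac12\iint Q(N(s-s'))\,\Theta_X''(ds,ds')$. As $\Theta''_X$ has zero marginals, this cancels the last term of (13) up to $C\epsilon$. Integration over $\theta$ completes the proof. □

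We now choose $\chi$. For $y\ne0$ put
$$C_\rho(y)=\int_1^\infty\frac{\rho(uy)}u\,du,\qquad C_h(y)=\int h_1(z)h_1(z+y)\,dz .$$
Both functions vanish for $|y|\ge1$.

LEMMA 8. *The function $\chi$ can be chosen so that $\gamma=C_\rho-C_h$ extends to the covariance function of a stationary Gaussian process $Y_0$ with continuous paths.*

PROOF. The Fourier transform $\hat C_\rho(t)=|t|^{-1}\int_0^{|t|}\hat\rho$ is continuous and positive, and equals $\pi/|t|+O(t^{-4})$ at infinity. So $\hat C_\rho(t)\ge\pi(L^2+t^2)^{-1/2}$ for some $L>0$.

The transform of $a(y)e^{-2Ly}$ has modulus $\sqrt\pi(4L^2+t^2)^{-1/4}$. This is smaller than $\sqrt\pi(L^2+t^2)^{-1/4}$ by at least $(1+|t|)^{-5/2}/C$. Let $\chi_1$ be smooth and nonincreasing, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Multiplication by $\chi_1(y/A)$ changes $a(y)e^{-2Ly}$ by a function that tends to zero in the Schwartz space as $A\to\infty$. For large $A\ge1$, the squared modulus of the transform is therefore still at most $\pi(L^2+t^2)^{-1/2}$.

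Take $\chi(y)=e^{-2LAy}\chi_1(y)$. By scaling,
$$|\hat h_1(t)|^2\le\pi(A^2L^2+t^2)^{-1/2}\le\hat C_\rho(t),\qquad|\hat h_1(t)|^2=\pi/|t|+O(|t|^{-3}).$$
Thus $\hat\gamma$ is bounded, nonnegative and $O(|t|^{-3})$, which proves the lemma. □

PROOF OF LEMMA 6. Fix $R\ge2$ and define $T$ by $e^T=N/R$. Take $Y(s)=B_T(s)+Y_0(e^Ts)$, with $B$, $Y_0$ and $\Pi$ independent.

Differentiation shows that $C_\rho(y)+\log|y|-\Phi(y)$ is constant. Put $\vartheta=\Phi+\gamma(0)-\gamma$, a continuous function with $\vartheta(0)=0$. For $y\neq0$,
$$Q(y)=C_h(y/\Lambda)-C_h(y/R)=\log(\Lambda/R)+\vartheta(y/\Lambda)-\vartheta(y/R).$$
By (2), $\frac12E(Y(s)-Y(s'))^2=\vartheta(N(s-s')/R)$. So in Lemma 7 we have $\epsilon=\sup|\vartheta(N(s-s')/\Lambda)|$, which tends to zero because $N/\Lambda\to0$. By stationarity, $U_n$ has the law of $-S_\Lambda(N\cdot)$. Hence
$$\limsup_{n\to\infty}|E\Theta(U_n)-E\Theta(U_n^R)|\le CR^{-1/2}\log R, \tag{17}$$
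where
$$U_n^R(s)=B_T(s)+W(e^Ts),\qquad W(y)=Y_0(y)-S_R(Ry).$$

We first prove (i) and (ii) for $U_n^R$. The process $W$ is stationary and has dependence range 1, but it is not continuous. Replace $h_R$, in the sum defining $S_R$, by a continuous function $h$ with $0\le h\le h_R$. Theorem A then applies. Multiplying the measures in that theorem by the independent continuous function $e^{b(B_0+\psi)}$, we find
$$\big(L_b(\cdot,J)-m_T,\ L_b(\cdot,J')-m_T\big)\to_{\mathscr D}\Big(\frac{\log\mu_\psi(J)}{\sqrt2}+\frac{\log\Sigma_b}b+c',\ \frac{\log\mu_\psi(J')}{\sqrt2}+\frac{\log\Sigma'_b}b+c'\Big),$$
where $c'$ depends on $b$, $R$ and $h$. This gives (i) and (ii) for the modified process, and the limit in (ii) depends on neither $R$ nor $h$.

To remove the modification, let $\langle\cdot\rangle$ be the average over $J$ with weight $e^{b(Y+\psi)}$, which is independent of $\Pi$. Write $\Pi h(s)=\sum_{z\in\Pi}h(Ns-z)$. Then
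$$E\big|\langle e^{-b\Pi h}\rangle-\langle e^{-b\Pi h_R}\rangle\big|\le b\|h_R-h\|_1,\qquad\langle e^{-b\Pi h_R}\rangle\ge e^{-b\langle\Pi h_R\rangle},\qquad E\langle\Pi h_R\rangle=\int h_R .$$
So the change in $L_b$ tends to zero in probability as $\|h_R-h\|_1\to0$, uniformly in $n$. Thus (i) and (ii) hold for $U_n^R$.

Statement (ii) for $U_n$ now follows from (17), by taking $\Psi$ bounded and letting $R\to\infty$. For (i), apply (17) to translates and reflections of a fixed smooth step function. The constant $C$ is the same for all of them, so we can first choose $R$ large and then move the step far out.

For (iii), take $\Psi(x)=\sqrt{1+x^2}$ and $R=2$ in (17). It then suffices to treat $U_n^R$, for which we use the argument of Dekking and Host (1991). This process is centered and has stationary increments, so $EL_2(U_n^R,[1,2])=EL_2(U_n^R,[0,1])$. From $|x-y|=2(x\vee y)-x-y$ we get
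$$E\big|L_2(U_n^R,[1,2])-L_2(U_n^R,[0,1])\big|\le2EL_2(U_n^R,[0,2])-2EL_2(U_n^R,[0,1]). \tag{18}$$
By Jensen's inequality, adding an independent centered process $W'$ with $\sup_sEe^{2W'(s)}\le C$ increases $EL_2$ by an amount between 0 and $\frac12\log C$. At a bounded cost, we may therefore replace $U_n^R$ by $B_T$ on the right side of (18). By (2),
$$EL_2(B_T,[0,2])=\tfrac12\log2+EL_2(B_{T+\log2},[0,1]).$$
Finally, $B_{T+\log2}-B_T$ is independent of $B_T$ and has variance $\log2$. One more application of Jensen's inequality shows that (18) is bounded. □

## REFERENCES

ANEVSKI, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

ANEVSKI, D. and HÖSSJER, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

BERTACCO, F. and HAIRER, M. (2025). How does the supercritical GMC converge? arXiv:2504.06956.

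BISKUP, M. and LOUIDOR, O. (2020). Conformal symmetries in the extremal process of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* **375** 175–235.

CHATTERJEE, S. (2005). A simple invariance theorem. arXiv:math/0508213.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

DATTNER, I., GOLDENSHLUGER, A. and JUDITSKY, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39** 2477–2501.

DEKKING, F. M. and HOST, B. (1991). Limit distributions for minimal displacement of branching random walks. *Probab. Theory Related Fields* **90** 403–426.

DUPLANTIER, B., RHODES, R., SHEFFIELD, S. and VARGAS, V. (2014a). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. *Ann. Probab.* **42** 1769–1808.

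DUPLANTIER, B., RHODES, R., SHEFFIELD, S. and VARGAS, V. (2014b). Renormalization of critical Gaussian multiplicative chaos and KPZ relation. *Comm. Math. Phys.* **330** 283–330.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

FYODOROV, Y. V. and LE DOUSSAL, P. (2016). Moments of the position of the maximum for GUE characteristic polynomials and for log-correlated Gaussian processes. *J. Stat. Phys.* **164** 190–240.

FYODOROV, Y. V., LE DOUSSAL, P. and ROSSO, A. (2010). Freezing transition in decaying Burgers turbulence and random matrix dualities. *Europhys. Lett.* **90** 60004.

GROENEBOOM, P. and JONGBLOED, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23** 1518–1542.

JONGBLOED, G. and VAN DER MEULEN, F. H. (2009). Estimating a concave distribution function from data corrupted with additive noise. *Ann. Statist.* **37** 782–815.

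MADAULE, T. (2015). Maximum of a log-correlated Gaussian field. *Ann. Inst. H. Poincaré Probab. Statist.* **51** 1369–1431.

MADAULE, T., RHODES, R. and VARGAS, V. (2016). Glassy phase and freezing of log-correlated Gaussian potentials. *Ann. Appl. Probab.* **26** 643–690.

VAN ES, B., JONGBLOED, G. and VAN ZUIJLEN, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* **26** 2395–2406.
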